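# The Limits of Stable Cooperation among Gradient Learners of Reactive Strategies

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** A population of learners can approach a cooperative state without being able to keep it. Wolfe and Plotkin found, in simulations of the iterated prisoner's dilemma, that gradient learners of reactive strategies approach generous tit-for-tat (GTFT) when their learning rates vary, and always-defect (ALLD) when they do not. Here we ask how much cooperation learning rates can make stable in their model, which includes self-play and an error rate $\varepsilon$. We show that every stationary population either consists of equalizer strategies or uses at most three strategies. For fixed benefit $b$ and cost $c$, it follows that an asymptotically stable stationary population cooperates at rate at most $(c/(b-c))^2(2\varepsilon)^{2/3}+O(\varepsilon)$, whatever its size and learning rates. In large populations with small learning rates, the bound is attained by a third outcome, in which defectors coexist with reciprocators. Populations that keep moving can do far better. For every $b>c$, small $\varepsilon$, and large population size $N$, let one agent learn at least $N^4$ times faster than the rest, who share a rate. Starting from tit-for-tat, the population enters a region where cooperation never falls more than $O(1/N)$ below the GTFT level, even under sufficiently small adversarial perturbations of every update. This region contains no stationary state.

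## I. Introduction

Repeated interaction allows self-interested players to cooperate, because a player can answer defection with defection [2]. When players make mistakes, they must also forgive, and generous tit-for-tat (GTFT) is the classical balance between the two requirements [3, 4]. But the balance is delicate. Against GTFT every strategy earns the same payoff, so a population that has reached it gives its members no reason to stay.

Wolfe & Plotkin [1] recently studied populations in which each agent adjusts a reactive strategy by gradient ascent. Their simulations end in always-defect (ALLD) under a common learning rate, and near GTFT under variable rates. They prove that GTFT is the only stationary distribution on one edge of the strategy square. They also observe that GTFT is not locally stable, although their variable-rate populations recover from perturbation. For the continuous-time limit, they conjecture that the outcome is either ALLD or GTFT. These findings leave open whether some choice of learning rates makes a cooperative outcome stable, at GTFT or anywhere else.

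Earlier equilibrium analyses do not settle this question. Nowak & Sigmund [3] described gradient dynamics when the whole population shares one strategy. The orbits are circular arcs, and the interior rest points form a line of strategies now called equalizers [5]. Lesigang et al. [6] characterized the symmetric Nash equilibria among reactive strategies in all additive games. A population of learners, however, can occupy many strategies at once, and its stationary states need not be Nash equilibria. Unequal learning rates can even stabilize non-Nash rest points in other games [7]. Nor must the outcome be stationary, since oscillations are familiar when strategies spread by selection [8–10].

We give two answers. First, we determine the possible supports of stationary distributions on the whole square, and we deduce a sharp ceiling of order $\varepsilon^{2/3}$ on stable stationary cooperation, where $\varepsilon$ is the error rate. No variation in learning rates can raise this ceiling. Second, for small error rates, we construct large populations with one very fast learner that sustain nearly full cooperation under small persistent perturbations. These populations never come to rest, and the first result shows that this is unavoidable.

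## II. Model

### A. Reactive strategies and gradient ascent

We use the model of [1]. A cooperator pays $c>0$ to give a benefit $b>c$. A strategy $x=(p,q)\in X=[\varepsilon,1-\varepsilon]^2$ cooperates with probability $p$ after the co-player's cooperation and $q$ after a defection. Write
$$r=p-q,\qquad \bar p=1-p,\qquad \alpha=c/b,$$
and assume $\alpha<1-2\varepsilon$. We call $q=\varepsilon$ the *unforgiving line* and $p=1-\varepsilon$ the *reciprocal line*. They meet at tit-for-tat (TFT), and their other endpoints are ALLD and always-cooperate (ALLC). The *equalizers* are the strategies with $r=\alpha$. GTFT is the equalizer $S=(1-\varepsilon,q^*)$, where $q^*=1-\alpha-\varepsilon$.

Strategy $x$ cooperates with $x'$ at the long-run rate $\kappa(x,x')=(q+rq')/(1-rr')$, which increases in both $p$ and $q$. Its payoff is $b\kappa(x',x)-c\kappa(x,x')$. The gradient of this payoff in $x$ is $b\,g(x,x')$, where
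$$g(x,x')=(r'-\alpha)\,v(x,x'),\qquad v(x,x')=\frac{(q'+qr',\ \bar p'+\bar pr')}{(1-rr')^2}=\frac{\big(\kappa(x',x),\ 1-\kappa(x',x)\big)}{1-rr'}. \tag{1}$$
Both components of $v$ are positive. One learning step of $N$ agents with rates $\eta_i>0$ is the map $\Phi:X^N\to X^N$ given by
$$x_i\mapsto \operatorname{Proj}_X\Big(x_i+\frac{\eta_i b}{N}\sum_{j=1}^N g(x_i,x_j)\Big).$$
As in [1], the sum includes self-play.

A population with strategy distribution $\mu$ has gradient field $G(x)=\int g(x,x')\,d\mu(x')$ and *cooperation rate* $C=\iint\kappa\,d\mu\,d\mu$. Its mean payoff is $(b-c)C$. At GTFT, $C=1-\varepsilon/(1-\alpha)$.

### B. Stationary populations and traps

A Borel probability measure $\mu$ on $X$ is *stationary* if no strategy in its support moves. Equivalently, on the support, a component of $G$ is positive only where its coordinate equals $1-\varepsilon$, and negative only where that coordinate equals $\varepsilon$. This condition does not involve the learning rates.

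To describe outcomes that need not be stationary, we use Conley's notion of a trapping region [11], which has also been applied to learning in games [12]. A *trap* is a nonempty compact set $\mathcal R\subset X^N$ that $\Phi$ maps into its interior, relative to $X^N$.

Traps are the sets that withstand small persistent perturbations. Call a sequence in $X^N$ a *$\delta$-perturbed trajectory* if each term is within $\delta$, in every coordinate, of the image under $\Phi$ of the previous term. By compactness, no such trajectory leaves a trap if $\delta$ is small enough. Conversely, by continuity of $\Phi$, the closure of everything reachable from a nonempty set by $\delta$-perturbed trajectories is a trap.

## III. Results

### A. Stationary Populations

Every mixture of equalizers is stationary, because $G$ then vanishes identically. All other stationary populations are very restricted.

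**Theorem 1.** *A stationary distribution that is not supported on equalizers is supported on at most three strategies: ALLD, one strategy strictly inside the unforgiving line, and one strategy on the reciprocal line with $r>c/b$.*

The proof is in Sec. S1. It combines two observations. A more reciprocal agent gives more weight to reciprocal opponents, as noted in [1], so each relevant component of the gradient changes sign at most once. In addition, the component of $v(x,x')$ directed toward the point $(1,0)$, suitably scaled, is antisymmetric in the two players. The antisymmetry links agents on different edges and in the interior, and it lets us pass from the single edge of [1, Theorem 2] to the whole square.

### B. A Ceiling on Stable Stationary Cooperation

Let $C^*(\varepsilon)$ be the supremum of $C$ over stationary distributions that are not supported on equalizers.

**Theorem 2.** *Fix $b>c>0$. As $\varepsilon\to0$,*
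$$C^*(\varepsilon)=\Big(\frac{c}{b-c}\Big)^2(2\varepsilon)^{2/3}+O(\varepsilon).$$

1. *For every $N$ and all learning rates, an asymptotically stable stationary population has $C\le C^*(\varepsilon)$. A trap that contains a stationary population with $C>C^*(\varepsilon)$ also contains the all-ALLD population.*
2. *For small $\varepsilon$ and every $N\ge\varepsilon^{-2/3}$, some stationary population has $C=C^*(\varepsilon)-O(\varepsilon)$ and is asymptotically stable for all sufficiently small learning rates, equal or unequal.*

The proof is in Sec. S2. The exponent comes from two competing requirements on a minority of reciprocators, of frequency $w$ and forgiveness $q$, living among defectors. Forgiveness repairs errors within the minority but is wasted on defectors, and these effects balance when $q^2$ is of order $w\varepsilon$. The defectors remain at ALLD only if $wq$ is at most of order $\varepsilon$. Hence $w$ is at most of order $\varepsilon^{1/3}$, and the cooperation rate is about $w^2$.

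Stable coexistence occurs at the parameters of [1], namely $c/b=1/2$, $\varepsilon=10^{-3}$ and $N=2500$. A population with between 1 and 19 agents at TFT, and the rest at ALLD, is asymptotically stable for all learning rates. Such a mixture lies on the unforgiving line and is also stationary in continuous time. The dichotomy between ALLD and GTFT conjectured in [1, Sec. S1.2] therefore cannot hold for all distributions on that line.

### C. Stable Cooperation in Perpetual Motion

By Theorem 2, a trap on which cooperation stays high contains no stationary population. Such traps nevertheless exist.

**Theorem 3.** *For every $b>c>0$ there are $\varepsilon_0>0$ and $K$ with the following property. Let $\varepsilon<\varepsilon_0$ and $\eta>0$, and let $N$ be sufficiently large in terms of $b,c,\varepsilon,\eta$. Give one agent the learning rate $\eta$, and give all others a common rate in $(0,\eta N^{-4}]$. Then the trajectory that starts with every agent at TFT enters a trap on which*
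$$C\ \ge\ 1-\frac{\varepsilon}{1-c/b}-\frac KN .$$
*This trap contains no stationary population.*

*If instead all agents share a rate $\eta$ with $\eta b\le(1-c/b)^2$, then every trap entered from the same starting point contains the all-ALLD population.*

The proof is in Secs. S3 and S4. The slow agents stay slightly less forgiving than GTFT, and the fast agent regulates this margin. When the margin is large, the fast agent rests at ALLC and the slow agents become more forgiving. When the margin is small, the fast agent repeatedly leaves the reciprocal line, exploits the others, and returns. Over one such cycle the slow agents become less forgiving. The fast agent thus keeps the population from ever arriving at GTFT, where small perturbations could destroy cooperation.

## IV. Discussion

We have found both a limit to what variable learning rates can do and a way around it. When errors are rare, no choice of rates makes a highly cooperative stationary population stable. Yet one sufficiently fast learner can keep a large population cooperative indefinitely. Under imitation with rare mutations, oscillations carry the whole population through phases of defection [9]. In our construction the large oscillations are confined to one agent.

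These results are consistent with the simulations in [1]. A trajectory can converge to an unstable state, and a population can recover from typical shocks while remaining vulnerable to a sequence of well-chosen ones. Theorem 2 shows that this vulnerability of GTFT cannot be removed by tuning the learning rates.

The construction has several limitations. It uses self-play, which drives the fast agent's cycle. We have not computed $\varepsilon_0$ or optimized the ratio $N^4$, and we do not show that uniformly random initial strategies lead to the trap. It also remains open whether a population with a common learning rate can have a cooperative trap that is reached from other initial states.

---

# Supplemental Material

## S1. Proof of Theorem 1: stationary populations

Let $\mu$ be a distribution that is not supported on equalizers. Define the signed measure $d\lambda=(r'-\alpha)\,d\mu(x')$ and the functions
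$$F(r)=\int\frac{d\lambda}{1-rr'},\qquad F_i(r)=\int\frac{f_i(x')\,d\lambda}{(1-rr')^2},$$
where $f_1=q'+\varepsilon r'$, $f_2=\bar p'+\varepsilon r'$ and $f_3=\bar p'+(1-\varepsilon)r'$ are positive. Thus $F_1$ is $G_p$ on the unforgiving line, $F_2$ is $G_q$ on the reciprocal line, and $F_3$ is $G_q$ on the line $p=\varepsilon$. By (1),
$$G_p+G_q=F(r),\qquad G_p=F_1(r)+(q-\varepsilon)F'(r). \tag{S1}$$

The next lemma is a differential form of the Chebyshev argument in [1, Sec. S3].

**Lemma S1.** *The functions $(1-\alpha r)F$ and $(1-\alpha r)^2F_i$ have strictly positive derivatives. Hence each of $F,F_1,F_2,F_3$ has at most one zero, where its derivative is positive.*

*Proof.* The derivative of $(1-\alpha r)/(1-rr')$ is $(r'-\alpha)/(1-rr')^2$. Each derivative in question is therefore the $\mu$-integral of $(r'-\alpha)^2$ times a positive function. ∎

Write $[x,x']=\bar pq'-q\bar p'$. By (1),
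$$\Gamma(x):=\bar p\,G_p-q\,G_q=\int\frac{[x,x']}{(1-rr')^2}\,d\lambda(x'),\qquad\text{so}\qquad\int\Gamma\,d\lambda=0 \tag{S2}$$
by antisymmetry.

Now let $\mu$ be stationary. At a support point with $r>0$ we have $G_p\ge0\ge G_q$, so $\Gamma\ge0$. At a support point with $r<0$ these inequalities are reversed. In both cases $\Gamma=0$ only if $G=0$.

**Step 1: both signs of $r-\alpha$ occur.** If no support point has $r>\alpha$, both components of $G$ are negative everywhere. The support is then ALLD alone, and we are done. If none has $r<\alpha$, both components are positive and the support is ALLC alone. This is impossible, because ALLC has $r=0$. So we may assume that both signs occur.

**Step 2: the lines $p=\varepsilon$ and $p=1-\varepsilon$.** Two support points on the same line, with $r_1<r_2$, would have $G_q\ge0$ at the first and $G_q\le0$ at the second. This contradicts Lemma S1, so each line contains at most one support point.

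Call the one on the reciprocal line $T$, if it exists. It has the largest $r$ in the support, and hence $r_T>\alpha$. This is clear if $T$ is TFT. Otherwise $F(r_T)\ge0$, and a support point with larger $r$ would have $F>0$ and $G_q\le0$. It would then have $G_p>0$ and lie on the reciprocal line.

**Step 3: other points with $r\ge0$.** A support point with $r\ge0$, other than $T$ and $D=\mathrm{ALLD}$, has $G_p=0$ and $G_q\le0$. By (S1) it is of one of two types:

- *Type E:* $q=\varepsilon$, with $r>0$, $F_1(r)=0$ and $F(r)\le0$.
- *Type I:* $q>\varepsilon$, with $G=0$, $F(r)=0$ and $F_1(r)=-(q-\varepsilon)F'(r)<0$.

By Lemma S1 there is at most one point of each type. The types cannot coexist, because $F$ would give $r_E\le r_I$ while $F_1$ would give $r_I<r_E$. Call the unique such point $M$, if it exists.

**Step 4: no support point has $r<0$.** Suppose that one does. Any such point with $F(r)<0$ has $G_p<0$, and so lies on $p=\varepsilon$. If $D$ were in the support, then $F(0)\le0$, and this line would contain two support points. So $D$ is absent.

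The function $(r-\alpha)\Gamma$ is then nonnegative on the support, except possibly at $M$. If it were nonnegative throughout, (S2) and continuity would make it vanish on the support. Then $G$, and hence $F$, would vanish at a point with $r<0$ and at a point with $r>\alpha$, contradicting Lemma S1. So $M$ exists, is of type E, and has $r_M<\alpha$. In particular $F<0$ for $r<0$. The support is therefore $\{B,M,T\}$, with $B$ on $p=\varepsilon$, and only $T$ has positive $\lambda$-mass.

Since $T\ge M$ in both coordinates, $\kappa(T,B)\ge\kappa(M,B)$. Moreover $q_T/\bar p_T\ge1\ge q_B/\bar p_B$, which gives
$$\frac{\kappa(T,B)}{1-\kappa(T,B)}=\frac{q_T+r_Tq_B}{\bar p_T+r_T\bar p_B}\ge\frac{q_B}{\bar p_B}=\frac{\kappa(B,B)}{1-\kappa(B,B)}.$$
By (1), $G_q(B)\le(1-\kappa(T,B))F(r_B)<0$. This contradicts $q_B>\varepsilon$.

**Step 5: $M$ is not of type I.** The support now lies in $\{D,M,T\}$. Denote the $\lambda$-masses by $\lambda_D,\lambda_M,\lambda_T$, and put $s=r_M$ and $t=r_T$. Note that $[x,D]<0$ for every $x\ne D$. Suppose that $G(M)=0$. Then
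$$0=\Gamma(M)=\lambda_D[M,D]+\lambda_T\frac{[M,T]}{(1-st)^2}.$$
If $T$ were absent, $D$ would be absent too, contradicting Step 1. If $D$ were absent, then $[M,T]=0$, so $\Gamma(T)=0$ and $F(t)=0=F(s)$ with $s<\alpha<t$. This is also impossible. So both are present, and $[T,M]>0$.

The vector equation $G(M)=0$ reads
$$\lambda_D(q_D,\bar p_D)+\frac{\lambda_T}{(1-st)^2}(q_T,\bar p_T)+e\,(q_M,\bar p_M)=0,\qquad e=F'(s)+\frac{\lambda_M}{(1-s^2)^2}.$$
Taking the bracket with $T$ gives $\lambda_D[T,D]+e[T,M]=0$, so $e<0$. Since $F'(s)>0$, also $\lambda_M<0$. Using $t\ge s\ge0$, we obtain
$$\Gamma(T)=[T,M]\Big(\frac{\lambda_M}{(1-st)^2}-e\Big)\le-[T,M]\,F'(s)<0,$$
which contradicts $\Gamma(T)\ge0$. ∎

## S2. Proof of Theorem 2: the ceiling

In this section, implied constants depend only on $\alpha$.

**Step 1: the upper bound on $C^*$.** Let $D,E,T$ be the strategies in Theorem 1. Let their frequencies be $w_D,w_E,w_T$, and put $\lambda_j=w_j(r_j-\alpha)$. Write $s=r_E$ and $d=1-r_T=q_T+\varepsilon$. Let $\Lambda>0$ be the total negative mass of $\lambda$.

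If $E$ is present and $s>\alpha$, the equation $F_1(s)=0$ gives
$$\lambda_E\le|\lambda_D|(1-s)^2(1+s). \tag{S3}$$
Hence $w_E/(1-s)=O(1)$ in all cases. Applying $\kappa(x,x')\le(q+q')/(1-rr')$ to the pairs that involve $D$ or $E$, we find
$$C\le w_T^2+O(\varepsilon+w_Td). \tag{S4}$$

We may assume that $T$ is present. Since $D$ or $E$ is also present, $F_1(0)\le0$. Using $(\alpha-s)(1+s)\le\alpha$, this gives
$$(1-\varepsilon)\lambda_Td\le\varepsilon\min(\alpha,2\Lambda). \tag{S5}$$
Next,
$$G_q(T)=\frac{\varepsilon\lambda_T}{d^2(2-d)}+(1-\varepsilon)\Big[\lambda_D+\frac{\lambda_E(1-s)}{(1-sr_T)^2}\Big]. \tag{S6}$$
The expression in brackets lies between $-\alpha$ and $-\min(\alpha^2,1-\alpha)\Lambda$. For $s>\alpha$ this follows from (S3). For $s\le\alpha$ it follows from $1-s\le1-sr_T\le1$ and $(\alpha-s)/(1-s)\le\alpha$.

Since $G_q(T)\le0$, we have $\lambda_T\le2\alpha d^2/\varepsilon$. Multiplying by $\lambda_T^2$ and using (S5) gives
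$$\lambda_T^3\le2\alpha^3\varepsilon/(1-\varepsilon)^2.$$
If $T$ is TFT, then $d=2\varepsilon$. Otherwise $G_q(T)=0$, so $\Lambda d^2=O(\varepsilon\lambda_T)$, and (S5) gives $d^3=O(\varepsilon^2)$. In both cases $d=O(\varepsilon^{2/3})$ and
$$w_T=\frac{\lambda_T}{1-\alpha-d}\le\frac{\alpha}{1-\alpha}(2\varepsilon)^{1/3}+O(\varepsilon).$$
Substitution in (S4) proves the upper bound.

**Step 2: a population that attains it.** Let $2\varepsilon<d\le d_*=(\varepsilon^2/2)^{1/3}$. Place a fraction $w$ at $T=(1-\varepsilon,d-\varepsilon)$ and the rest at $D$, where
$$\frac{w(1-\alpha-d)}{(1-w)\alpha}=\zeta:=\frac{(1-\varepsilon)d^2(2-d)}{\varepsilon}.$$
By (S6), $G_q(T)=0$. For small $\varepsilon$, the other components satisfy
$$\frac{G_p(T)}{|\lambda_D|}=\frac{(1-\varepsilon)q_T}{\varepsilon}-\varepsilon>0,\qquad \frac{G_p(D)}{|\lambda_D|}=(1-\varepsilon)\zeta d-\varepsilon<0,\qquad \frac{G_q(D)}{|\lambda_D|}\le\zeta-(1-\varepsilon)<0.$$
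So the population is stationary.

As $d$ increases to $d_*$, the fraction $w$ increases continuously from $O(\varepsilon)$ to $\frac{\alpha}{1-\alpha}(2\varepsilon)^{1/3}+O(\varepsilon^{2/3})$. Choose the largest multiple of $1/N$ in this range. For $N\ge\varepsilon^{-2/3}$ we then have $d\sim d_*$, and
$$C\ge w^2\kappa(T,T)=w^2(1-\varepsilon/d)=\Big(\frac{\alpha}{1-\alpha}\Big)^2(2\varepsilon)^{2/3}+O(\varepsilon).$$

**Step 3: its stability.** Near this population, the three strict inequalities ensure that one step returns the defectors to $D$ and the others to the reciprocal line. The remaining coordinates evolve by $r_i\mapsto r_i-b\eta_iG_q(x_i)$. The Jacobian is
$$I-b\operatorname{diag}(\eta_i)\,(aI+a'\mathbf 1\mathbf 1^{\mathsf T}).$$
Here $a=F_2'(r_T)>0$ by Lemma S1, and $a'>0$ because $(r'-\alpha)(1+r')/(1-r_Tr')^2$ increases for $r'>\alpha$. A product of two positive definite matrices has positive eigenvalues. For small learning rates the Jacobian therefore has all its eigenvalues in $(0,1)$. This proves part 2.

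For the numerical example in Sec. III B, with $T=\mathrm{TFT}$, equation (1) gives
$$g(T,T)\approx(62.31,\,62.31),\qquad g(D,T)\approx(0.001,\,0.497),\qquad g(\cdot,D)=-(0.0005,\,0.4995).$$
With 1 to 19 agents at TFT, both components of $G$ point strictly outward at both corners. For any learning rates, a neighborhood of the population is therefore mapped onto it in one step.

**Step 4: equalizer populations.** The equalizer populations form a connected set of fixed points, a product of $N$ segments. None is isolated, so none is asymptotically stable.

A fixed point in a trap lies in the trap's interior. The equalizer populations in a trap thus form an open and closed subset of this connected set. So a trap that contains one contains all of them in its interior. It then contains the population concentrated at $(\alpha+\varepsilon-\delta,\varepsilon)$ for some small $\delta>0$. That population has $r<\alpha$, so it stays on the unforgiving line and descends to ALLD. This proves part 1. ∎

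## S3. One fast learner in a frozen population

Suppose that the slow agents are very close to $S$, and that their excesses $r_j-\alpha$ sum to $\ell>0$. The total gradient is then approximately $\ell v(x,S)+g(x,x)$ for a fast agent at $x$, and $\ell v(S,S)+g(S,x)$ for a slow agent. We study these two fields here and justify the approximation in Sec. S4.

Put $y=r-\alpha$ and $u=\bar p-\varepsilon\ge0$. Multiplying both fields by $(1-\alpha r)^2$, which only changes time, gives
$$(P,Q)=\big(\ell q^*+\omega q,\ \ \ell\varepsilon+\omega\bar p\big),\qquad \omega(r)=\ell\alpha+\frac{y(1-\alpha r)^2}{(1-r)^2(1+r)},$$
$$(\hat P,\hat Q)=\big(\ell mq^*+y(q+q^*r),\ \ \ell m\varepsilon+y(\bar p+\varepsilon r)\big),\qquad m=\frac{(1-\alpha r)^2}{(1-\alpha)^2(1+\alpha)}.$$

The fast agent follows the *projected flow* $\dot x=(P,Q)$, in which components that point out of $X$ are set to zero. We use the following standard facts [13, 14]. For a Lipschitz field $f$ on a rectangle, the projected flow has unique forward solutions, which depend continuously on the initial point and the field. As $h\to0$, the iteration $x\mapsto\operatorname{Proj}(x+hf(x))$, with errors $o(h)$ per step, converges to the flow uniformly on bounded time intervals.

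Let $\ell_c=\alpha(1-\varepsilon)/(1-\varepsilon-\alpha\varepsilon)$. This is the value of $\ell$ for which $P=0$ at ALLC.

**Lemma S2.** *There is $\ell_1\in(0,\alpha)$ such that the following holds for all small $\varepsilon$ and all $\ell\in[\ell_1,\ell_c]$. The field $(P,Q)$ has no zero on $\partial X$, and every trajectory that does not start at a zero has these properties:*

*(a) It meets $\partial X$ at arbitrarily late times.*

*(b) $\int_0^\tau\hat P\,dt\to+\infty$ as $\tau\to\infty$.*

*(c) $\int_0^\tau\hat Q\,dt$ tends to $+\infty$ if $\ell=\ell_c$, and to $-\infty$ if $\ell=\ell_1$.*

*Proof.* Steps 0–5 hold for any fixed $\ell_1\in(0,\alpha)$, which we choose in Step 6. The positive constants $k,K$ may change from line to line and are uniform in $\ell\in[\ell_1,\ell_c]$ and small $\varepsilon$.

**Step 0: the departure point.** The derivative $\omega'$ depends only on $r$ and $\alpha$, and it is positive on a neighborhood of $[0,\alpha]$. This is clear at $r=\alpha$. For $0\le r<\alpha$, the logarithmic derivative of the positive function $\ell\alpha-\omega$ is
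$$-\frac1{\alpha-r}-\frac1{1+r}+\frac{2(1-\alpha)}{(1-r)(1-\alpha r)}.$$
It is negative because $(1-r)(1-\alpha r)\ge(1-r)^2\ge4(1-\alpha)(\alpha-r)$.

On the reciprocal line, $P/q=\ell q^*/q+\omega$ is positive for $q\le q^*$. For $q\ge q^*$ its derivative in $q$ is at most $-k$, and it is nonpositive at ALLC. So it has a unique zero $x_0=(1-\varepsilon,q_0)$, at which $\omega$ equals $\omega_0=-\ell q^*/q_0$. On the segment $\Sigma=\{u=0,\ q\le q_0\}$ we have $P\ge0$ and
$$Q=\varepsilon(\ell+\omega)\ge Q_0:=\varepsilon\ell(1-q^*/q_0)>0.$$
A trajectory on $\Sigma$ therefore slides to $x_0$ in finite time.

We also have
$$qQ-\bar pP=\ell(\varepsilon q-q^*\bar p). \tag{S7}$$
This vanishes at only two points of $\partial X$. One is $S$, where $P>0$. The other has $q=1-\varepsilon$ and $r<0$ of order $\varepsilon$. There $P<P(\mathrm{ALLC})\le0$, since $\omega'>0$. So the field has no zero on $\partial X$.

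**Step 1: distance from $(1,0)$.** Let $R=(\bar p^2+q^2)^{1/2}$, the radius of the circular orbits in [3]. Without projection, $R\dot R$ equals (S7). Projection has the following effects.

- On $p=\varepsilon$ and $q=1-\varepsilon$, it lowers $R\dot R$.
- On $q=\varepsilon$, it adds $\varepsilon|Q|$ when $Q<0$. This requires $0\le r<\alpha$, so $|Q|\le K$.
- On $p=1-\varepsilon$, it adds $\varepsilon P$ when $P>0$. Here $RP\le K$, because $r\ge0$ and $R,q\le1-r$.

Since $R\bar p\ge u^2$, at almost all times
$$\frac{d}{dt}R^3\le-3\ell q^*u^2+K\varepsilon. \tag{S8}$$

**Step 2: a definite decrease.** For each small $\rho>0$ there is $\gamma(\rho)>0$ such that, for small $\varepsilon$, $R^3$ falls by at least $\gamma(\rho)$ during $[t,t+1]$ in each of these cases:

- (i) $x(t)$ is at distance at least $\rho$ from $\Sigma$;
- (ii) $|x(t)-x_0|\ge\rho$, and $u>0$ throughout the interval.

To see this, fix $u_1$ much smaller than $\rho$. The field is bounded on $u_1/2\le u\le u_1$, uniformly in $\varepsilon$. So if $u\ge u_1$ at some time in the interval, then $\int u^2\,dt$ is bounded below, and (S8) gives the claim.

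Suppose instead that $u<u_1$ throughout. Initially $|q-q_0|\ge\rho/2$, with $q>q_0$ in case (i). Where $|q-q_0|\le\rho$ we have $|Q|\le K(u_1+\varepsilon)$, so $|q-q_0|\ge\rho/4$ throughout. Then $P$ has the sign of $q_0-q$, and $|P|\ge k\rho>u_1$. Indeed, $P\ge\ell q^*$ where $y\ge0$, and elsewhere $P$ is within $Ku_1$ of its value at $(1-\varepsilon,q)$. In neither case is $P$ affected by projection. So $u$ changes by more than $u_1$, a contradiction.

**Step 3: proof of (b).** Integrate $R^3(t+1)-R^3(t)$ over $t$, using (S8) and case (i). It follows that the long-run fraction of time spent at distance at least $\rho$ from $\Sigma$ is at most $K\varepsilon/\gamma(\rho)$.

When $\varepsilon=0$, we have $\hat P>0$ on $\Sigma$. For $y\ge0$ this is immediate. For $y<0$ it follows from the identity
$$\hat P=\frac{1-r^2}{1-\alpha r}\,P+\frac{\ell y^2}{1-\alpha^2}\qquad(u=\varepsilon=0).$$
Now $\hat P$ is a polynomial in $(x,\ell,\varepsilon)$, and $q_0$ is continuous in $(\ell,\varepsilon)$. So for small $\varepsilon$ we have $\hat P\ge k$ within a fixed distance $\rho$ of $\Sigma$, and $|\hat P|\le K$ everywhere. This proves (b).

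**Step 4: proof of (a).** We first show that, for fixed $\rho$ and small $\varepsilon$, a trajectory that eventually avoids the reciprocal line eventually stays within $\rho$ of $x_0$.

Choose a ball about $x_0$, of radius $\rho'<\rho$, on which $R^3$ varies by at most $\gamma(\rho)/3$. Let $a$ be the minimum of $R^3$ on this ball. Sample the trajectory at unit intervals, starting at any late time. By case (ii), each sample outside the ball is followed by a decrease of at least $\gamma(\rho')$. So some sample lies in the ball after a bounded number of steps, and all later samples have $R^3\le a+\gamma(\rho)/3+K\varepsilon$. If one of them were at distance at least $\rho$ from $x_0$, the next would have $R^3<a$. All subsequent samples would then lie outside the ball, and $R^3$ would decrease without bound. This proves the claim.

The Jacobian $J$ of $(P,Q)$ at $x_0$ has bounded entries, and
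$$\operatorname{tr}J=\omega'(q_0-\varepsilon)\ge k,\qquad \det J=\omega_0^2-\omega_0\omega'(q_0+\varepsilon)\ge k,$$
where $\omega'$ is evaluated at $x_0$. Its eigenvalues lie uniformly in the right half-plane. For a uniform $\rho$, some positive definite quadratic form in $\dot x$ therefore grows exponentially under $\ddot x=J(x)\dot x$ while $|x-x_0|\le\rho$.

A trajectory that eventually avoids $\partial X$ obeys this equation and stays in this neighborhood. Since $\dot x$ is bounded, it must vanish. But an interior zero cannot be reached in finite time from another point. This proves (a).

**Step 5: proof of (c) for $\ell=\ell_c$.** Now $x_0$ is ALLC. A trajectory that meets the reciprocal line slides to ALLC and stays there. By Step 4, every trajectory therefore eventually stays within $\rho$ of ALLC. Write
$$Q=(\ell+\omega)\varepsilon+\omega u,\qquad \hat Q=\big(\ell m+y(1+r)\big)\varepsilon+yu.$$
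At $r=0$ and $\ell=\alpha$, the coefficients of $(\varepsilon,u)$ are $(\alpha^2,-\alpha(1-\alpha))$ for $Q$ and $(\alpha(m-1),-\alpha)$ for $\hat Q$. There $m>1/(1-\alpha)$, so we can fix $\beta$ with $1/(1-\alpha)<\beta<(m-1)/\alpha$. Both coefficients of $\hat Q-\beta Q$ are then positive, and they remain so for small $\rho$ and $\varepsilon$. Near ALLC, projection can only lower $\dot q$. Hence eventually $\hat Q\ge\beta\dot q+k\varepsilon$, and $\int\hat Q\,dt\to+\infty$.

**Step 6: proof of (c) for small $\ell$.** In this step $k$, $K$ and $z_0$ depend only on $\alpha$, and $o(1)$ refers to $\varepsilon\to0$ with $\ell$ fixed. The equation $\omega_0=-\ell q^*/q_0$ shows that $q_0-q^*$ is of exact order $\ell$. Hence $Q_0$ is of exact order $\varepsilon\ell^2$.

*The cycle.* The point $x_0$ is far from the other three edges, so by Step 4 the trajectory meets the reciprocal line at arbitrarily late times. It does so on $\Sigma$, because $P<0$ on the rest of the line. It therefore eventually follows a periodic orbit through $x_0$, made of an excursion with $u>0$ and a slide along $\Sigma$. It suffices to show that $\oint\hat Q\,dt<0$.

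*The excursion.* Put $z=u+q-q_0$, the decrease in $r$ from its value at $x_0$. In the wedge $\{q-q_0\ge-u/2,\ z\le z_0\}$ we have $u\le2z$ and $|q-q_0|\le z$. Also
$$P=(\omega-\omega_0)q+\omega_0(q-q_0),\qquad Q=Q_0+(\omega-\omega_0)\bar p+\omega_0u,$$
where $-Kz\le\omega-\omega_0\le-kz$ and $-\ell\le\omega_0<0$. For small $z_0$, $\ell$ and $\varepsilon$, it follows that
$$-Kz\le P\le-kz,\qquad Q_0+P/2\le Q\le Q_0.$$
Thus $q+u/2$ increases, and the orbit leaving $x_0$ stays in the wedge until $z=z_0$. Meanwhile $\dot u\ge kz$ and $Q_0+kz\le\dot z\le Q_0+Kz$. So $z$ reaches $z_0$ in time $O(\log(1/Q_0))$. For small $\varepsilon$, the passage from $z_0/2$ to $z_0$ takes time at least $k$, with $u\ge k$ and $y\le-k$. Hence
$$\int_{\{y<0\}}uy^2\,dt\ge k. \tag{S9}$$

By (S8), at the end of this passage $R^3\le R(x_0)^3-k\ell+o(1)$. Case (ii) of Step 2 now applies repeatedly, and the orbit returns to $\Sigma$ within a further time bounded independently of $\varepsilon$. The whole excursion thus lasts $o(1/\varepsilon)$. By (S8) again, $R\le R(x_0)+o(1)<1-\alpha/2$ on the orbit. In particular the orbit avoids the edges $p=\varepsilon$ and $q=1-\varepsilon$, and it has $r\ge1-\sqrt2R>-1/2$.

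*The net effect on the slow agents.* Let
$$\phi=\tfrac{\alpha}{2}(u^2+q^2)+(1-\alpha+\alpha\varepsilon)q,\qquad\text{so that}\qquad\phi_p=-\alpha u,\quad\phi_q=1-\alpha r-\alpha u>0.$$
On the orbit, projection can only increase $\dot\phi$. Hence $(1-\alpha^2)\oint\hat Q\,dt\le\oint\Xi\,dt$, where $\Xi=(1-\alpha^2)\hat Q-\phi_pP-\phi_qQ$. Expanding gives the identity
$$\Xi=-\frac{\alpha\varepsilon\ell\,y(1-\alpha r)}{1-\alpha}-\frac{y^2\Big\{(1-\alpha)\big[1+r-(1+\alpha)r^2\big]u+\varepsilon\big[r(1-\alpha r)^2+y(1-r^2)\big]\Big\}}{(1-r)^2(1+r)}.$$
The factor $1+r-(1+\alpha)r^2$ is at least $(1-\alpha)/4$ on $[-1/2,1]$. So $\Xi\le0$ when $y\ge0$, and
$$\Xi\le-kuy^2+K\varepsilon|y|(\ell+|y|)\qquad\text{when }y<0.$$

By (S9), the excursion contributes at most $-k+o(1)$ to $\oint\Xi\,dt$. On the part of the slide with $y<0$, we have $|y|\le K\ell$ and $\dot q\ge k\varepsilon(\ell^2+q_0-q)$. This part lasts at most $K\varepsilon^{-1}\log(1/\ell)$. Altogether,
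$$\oint\Xi\,dt\le-k+K\ell^2\log(1/\ell)+o(1).$$
Choosing $\ell=\ell_1$ small, and then $\varepsilon$ small, makes this negative. ∎

## S4. Proof of Theorem 3: a cooperative trap

Fix a small $\varepsilon$ for which Lemma S2 holds. Constants may now depend on $\varepsilon$, and limits are taken as $N\to\infty$. Let $h=\eta b/N$, and let $\sigma\le N^{-4}$ be the ratio of the slow rate to $\eta$.

We undo the time change of Sec. S3. Write $(I_p,I_q)$ for the integral of $\ell v(S,S)+g(S,x)$ over $[0,\tau]$, along the projected flow of $\ell v(x,S)+g(x,x)$. These are the integrals in Lemma S2.

**Step 1: return times.** Choose $\rho>0$ so that the collar $\mathcal C=\{x\in X:\operatorname{dist}(x,\partial X)\le\rho\}$ contains no zero of $(P,Q)$ for any $\ell\in[\ell_1,\ell_c]$. For each such $\ell$ and each $x\in\mathcal C$, Lemma S2 gives a time $\tau\ge1$ at which the trajectory is on $\partial X$ and the integrals have the stated signs.

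By continuous dependence and compactness, there are $\gamma>0$, $\tau_{\max}$ and $\ell_2\in(\ell_c,2)$ with the following property. For every $(\ell,x)\in[\ell_1,\ell_2]\times\mathcal C$, some $\tau\in[1,\tau_{\max}]$ satisfies
$$\operatorname{dist}(x(\tau),\partial X)\le\rho/2,\qquad I_p\ge\gamma,\qquad I_q\le-\gamma\ \text{ if }\ell\le\ell_1+\gamma,\qquad I_q\ge\gamma\ \text{ if }\ell\ge\ell_c. \tag{S10}$$

**Step 2: checkpoints.** For the slow agents put $\xi_i=q^*-q_i$, $u_i=1-\varepsilon-p_i$ and $\ell=\sum_i\xi_i$. Let $\chi(\xi)=\int_0^\xi(1-\alpha(\alpha+s))^2\,ds$. Call a population a *checkpoint* if the fast agent is in $\mathcal C$ and, for all slow agents $i,j$,
$$\ell\in[\ell_1,\ell_2],\qquad u_i\le N^{-3},\qquad|\chi(\xi_i)-\chi(\xi_j)|\le1/N.$$
These conditions put every slow agent within $O(1/N)$ of $S$, with a constant that depends only on $\alpha$.

Let $\delta=\sigma hN^{-3}$. We claim that every $\delta$-perturbed trajectory from a checkpoint is at another checkpoint after $\lceil\tau/h\rceil$ steps, with $\tau$ as in (S10).

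During these steps each slow agent moves by $O(\sigma)$, so $\ell$ changes by $O(N^{-3})$ and $u_i=O(N^{-3})$. The slow agents' excesses $r_j-\alpha=\xi_j-u_j$ are each $O(1/N)$, and they sum to $\ell+O(N^{-2})$. The total gradients $\sum_jg(x_i,x_j)$ are therefore within $O(1/N)$ of the two fields introduced at the start of Sec. S3. The fast agent follows the projected flow up to $o(1)$, and so it ends in $\mathcal C$. The unprojected increments of each slow agent, including the perturbations, sum to
$$\sigma\big(I_p+o(1),\ I_q+o(1)\big).$$

The coordinates $q_i$ are never projected. By (S10), $\ell$ increases if it began near $\ell_1$ and decreases if it began near $\ell_2$. So it ends in $[\ell_1,\ell_2]$.

If $p_i$ is never projected during these steps, then $u_i$ ends below its initial value. Otherwise it ends at $O(\sigma)\le N^{-3}$.

It remains to control the spread. At each step, the total $q$-gradient of slow agent $i$ is $NF_2(\alpha+\xi_i)+O(N^{-3})$, with $F_2$ computed from the current population. By the proof of Lemma S1 and the Cauchy–Schwarz inequality,
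$$\frac{d}{dr}\big[N(1-\alpha r)^2F_2(r)\big]\ge k\sum_j(r_j-\alpha)^2\ge k'/N.$$
So whenever $\chi(\xi_i)-\chi(\xi_j)\ge1/(2N)$, its change in one step is at most $\sigma h\big(-k'N^{-2}/2+O(N^{-3})\big)$, which is negative. A smaller difference cannot exceed $1/N$ after one step. This proves the claim.

**Step 3: the trap.** Let $\mathcal R$ be the closure of the set of populations reachable from checkpoints by $\delta$-perturbed trajectories. This is a trap. By Step 2, throughout $\mathcal R$ all agents but one are within $O(1/N)$ of $S$. Hence
$$C\ge\kappa(S,S)-K/N=1-\frac{\varepsilon}{1-\alpha}-\frac KN,$$
with $K$ depending only on $\alpha$. For small $\varepsilon$ and large $N$ this exceeds $C^*(\varepsilon)$, and $\mathcal R$ excludes the all-ALLD population. By Theorem 2, it contains no stationary population.

**Step 4: entry from TFT.** On the unperturbed trajectory from TFT, the slow agents share a strategy $x_s$. Suppose that all agents are on the reciprocal line and that $\ell=(N-1)(r_s-\alpha)>\ell_2$, as holds initially. We show that all agents stay on the line and that $\ell$ decreases.

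For the fast agent, $v_p(x,x_s)\ge1/2$ and $g_p(x,x)\ge-\alpha$. Its total $p$-gradient is therefore positive if $\ell\ge2$. If $\ell_2<\ell<2$, this gradient is within $O(1/N)$ of $P/(1-\alpha r)^2$. It is again positive, because $P\ge(\ell_2-\ell_c)q^*$ on the line.

For a slow agent, the total gradient is $\ell v(x_s,x_s)+y\,v(x_s,x)$, with $\ell>\alpha$. For small $\varepsilon$ we have $\varepsilon\le r_s^2(1-r_s)$ on $[\alpha,1-2\varepsilon]$, which gives $v_p(x_s,x_s)\ge1$. If $y<0$, then
$$|y|\,v_p(x_s,x)\le\frac{\alpha-r}{1-r_sr}\le\alpha,\qquad v_q(x_s,x)=\frac{\varepsilon(1+r)}{(1-r_sr)^2}\le v_q(x_s,x_s).$$
So for either sign of $y$, the $p$-gradient is positive and the $q$-gradient is at least $\varepsilon(\ell_2-\alpha)$.

Thus $\ell$ decreases at each step by an amount that is bounded below and is $O(N\sigma)$. The first population with $\ell\le\ell_2$ is therefore a checkpoint.

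**Step 5: a common learning rate.** With a common rate, the agents share a strategy at all times. If $r\ge\alpha$ at every step, both coordinates are nondecreasing. Otherwise we use [1, Theorem S2]: if all agents share a strategy with $r<\alpha$ and a rate with $\eta b\le(1-\alpha)^2$, then both coordinates are nonincreasing from then on.

In either case the population converges to a stationary population at a single strategy. By Step 1 of Sec. S1, this strategy is ALLD or an equalizer. Any trap that the trajectory enters contains this limit, and so, by Step 4 of Sec. S2, it contains the all-ALLD population. ∎
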